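\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\title{A short proof of Aas's theorem on the\\ limit points of iterative scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{theorem}{Theorem}
\newcommand{\R}{\mathcal{R}}
\newcommand{\C}{\mathcal{C}}
\begin{document}
\maketitle

\begin{abstract}
Scaling the rows and the columns of a nonnegative matrix in turn, towards
prescribed sums, produces a sequence with at most two limit points. Aas gave a
combinatorial algorithm that finds their block decomposition and reduces their
computation to convergent instances. We give a short proof of his result, based
on the rows whose accumulated scaling factors have the largest order of
magnitude. The proof relies on no earlier theorem about scaling, entropy or
matchings, and it also shows that there are at most two limit points.
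\end{abstract}

\section*{Introduction}

Let $A$ be a nonnegative $m\times n$ matrix without zero rows or columns, and
let $r_1,\dots,r_m$ and $c_1,\dots,c_n$ be positive numbers, not necessarily
with the same total. Write $\R$ for the operation that rescales each row $i$ to
have sum $r_i$, and $\C$ for the one that rescales each column $j$ to have sum
$c_j$. The \emph{iterative scaling procedure} (ISP) is the recursion
\[
 C(0)=A,\qquad B(k)=\R(C(k-1)),\qquad C(k)=\C(B(k))\qquad(k\ge1).
\]
We write $a_{ij}$, $b_{ij}(k)$, $c_{ij}(k)$ for the entries. Each iterate is
\emph{diagonally equivalent} to $A$: its entries have the form $u_ia_{ij}v_j$
with all $u_i,v_j>0$.

The sequences $B(k)$ and $C(k)$ have limits $B$ and $C$, possibly different.
This follows from the theory of alternating entropy minimization
\cite{CT,GR}. Aas \cite{Aas} found a two-step algorithm that determines the
diagonal blocks of $B$ and $C$, and showed that the entries of $A$ lost in the
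limit are exactly those outside these blocks. Each block can then be computed
from a convergent instance of the ISP.

Aas's proof takes convergence as given. It treats the first step by a
mediant inequality, an uncrossing argument and a weighted form of Hall's
theorem. The second step needs Hall's theorem again, and Pretzel's theorem
\cite{Pre} that the limit has maximal support. Brossard and Leuridan \cite{BL}
proved convergence and described the limits using a theorem on infinite
products of stochastic matrices, together with entropy. They also extended
Pretzel's theorem to the case $B\ne C$, as Aas's reduction requires. Hayashi,
Hirai and Sakabe \cite{HHS} derive the blocks from \cite{CT} and optimization
over a polymatroid. Baradat and Ventre \cite{BV} give another treatment by
entropy minimization.

The proof below uses none of these results. Its main point is that the rows
with the largest accumulated factors $u_i$ split off in the limit, and that the
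part which splits off stays diagonally equivalent to the corresponding part of
$A$ (Proposition~\ref{first}). This covers both steps of the algorithm, which
become instances of one rule that may be applied in any order. The argument
needs only the row sums of $C(k)$ to converge (Lemma~\ref{mult}), so the
convergence of the matrices is a consequence. A reader who takes convergence as
given, as in \cite{Aas}, can skip the proof of Lemma~\ref{mult}.

Several ingredients have precedents. Treating the multipliers first, as
repeated averages, is the plan of \cite{BL}, and a sum of squares is a standard
Lyapunov function for averaging \cite{TN}. The comparison of exponential growth
rates in Proposition~\ref{first}(a) is adapted from \cite{Aas}. Accumulated
factors are used to study limit points in \cite{Pre,PS,Puk}; in particular,
\cite{Puk} proves convergence when a limit point is connected.
Lemma~\ref{unique} is classical.

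\section*{An example}

Take $r=(t,1)$, $c=(1,1)$ and the matrix $A$ below (compare the examples in
\cite{BL}). By induction, for $k\ge1$,
\[
 A=\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad
 C(k)=\begin{pmatrix}\frac{s_k}{s_k+1}&0\\[3pt]\frac1{s_k+1}&1\end{pmatrix},
 \qquad s_k=2(t+t^2+\dots+t^k).
\]
Here $s_k$ is the ratio $u_1/u_2$ of the accumulated row factors. If $t<1$, it
stays bounded and no entry is lost. If $t\ge1$, it tends to infinity and the
limit has two blocks. Aas's first step detects the exponential growth for
$t>1$, and his second step detects the linear growth for $t=1$.

Both cases can be read off in the same way. For each set of rows, divide its
target sum by the target sum of the columns it meets. The sets $\{1\}$,
$\{2\}$, $\{1,2\}$ give $t$, $1/2$, $(t+1)/2$. So the first row splits off
exactly when $\{1\}$ attains the maximum.

\section*{Limit points}

Put $r(I)=\sum_{i\in I}r_i$ and $c(J)=\sum_{j\in J}c_j$. Define positive
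numbers $p_i(k)$ and $q_j(k)$ by
\[
 c_{ij}(k-1)=p_i(k)\,b_{ij}(k),\qquad c_{ij}(k)=q_j(k)\,b_{ij}(k).
\]
Thus round $k$ divides row $i$ by $p_i(k)$ and then multiplies column $j$ by
$q_j(k)$.

\begin{lemma}\label{mult}
Each sequence $p_i(k)$ has a positive limit.
\end{lemma}

\begin{proof}
For $k\ge2$ abbreviate $b_{ij}(k),p_i(k),q_j(k),p_i(k+1)$ to
$b_{ij},p_i,q_j,p_i'$. The matrices $C(k-1)$ and $C(k)$ have the same column
sums, and $C(k)$ has row sums $p_i'r_i$. Hence
\[
 \sum_i b_{ij}(p_i-q_j)=0,\qquad \sum_j b_{ij}(q_j-p_i')=0.
\]
So $q_j$ is a weighted mean of the $p_i$, and $p_i'$ is a weighted mean of the
$q_j$. All these numbers therefore stay in the interval
$[\min_i p_i(2),\max_i p_i(2)]$. Expanding squares with the same two relations
gives
\[
 \sum_i r_ip_i^2-\sum_i r_i(p_i')^2
 =\sum_{i,j}b_{ij}\bigl[(p_i-q_j)^2+(q_j-p_i')^2\bigr]
 \ge\frac12\sum_i r_i(p_i-p_i')^2 .
\]
The left side telescopes, so it tends to zero. Thus $p_i(k+1)-p_i(k)\to0$ and
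$b_{ij}(k)\,(p_i(k)-q_j(k))^2\to0$.

Let $(\bar B,\bar p,\bar q)$ be a limit point of the bounded sequence
$(B(k),p(k),q(k))$. Then $\bar p_i=\bar q_j$ whenever $\bar b_{ij}>0$. If
$\lambda$ is an entry of $\bar p$, the sets $I=\{i:\bar p_i=\lambda\}$ and
$J=\{j:\bar q_j=\lambda\}$ therefore satisfy
\[
 \lambda\,r(I)=\sum_{i\in I,\ j\in J}\bar b_{ij}\bar q_j=c(J).
\]
This leaves finitely many possible values of $\lambda$. A bounded sequence with
finitely many limit points, whose increments tend to zero, converges.
\end{proof}

From now on $p_i$ denotes $\lim_k p_i(k)$.

\begin{lemma}\label{unique}
Diagonally equivalent nonnegative matrices with the same row sums and the same
column sums are equal.
\end{lemma}

\begin{proof}
Let the entries be $d_{ij}$ and $x_id_{ij}y_j$. The equality of the sums gives
\[
 \sum_{i,j}d_{ij}(x_iy_j-1)(\log x_i+\log y_j)=0 .
\]
Every term is nonnegative, so $x_iy_j=1$ whenever $d_{ij}>0$.
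\end{proof}

\section*{The first block}

A \emph{block} is a pair $(I,J)$ of nonempty sets of rows and columns, and
$r(I)/c(J)$ is its \emph{quotient}. For $K\subseteq I$ let
\[
 N_J(K)=\{j\in J: a_{ij}>0\text{ for some }i\in K\}.
\]
Call $K$ \emph{critical} in $(I,J)$ if it minimizes $c(N_J(K))/r(K)$ among the
nonempty subsets of $I$. This depends only on $r$, $c$ and the support of $A$.

In this section $C$ is any limit point of the bounded sequence $C(k)$. It has
row sums $p_ir_i>0$ and column sums $c_j>0$, and it vanishes wherever $A$ does.
A block $(I,J)$ is \emph{isolated} in $C$ if $c_{ij}=0$ whenever exactly one of
$i\in I$, $j\in J$ holds. The minimal isolated blocks, which are the connected
components of the support, form the \emph{decomposition} of $C$.

\begin{proposition}\label{first}
Let $(I,J)$ be isolated, let $\lambda=\min_{i\in I}p_i$, and let
$F=\{i\in I:p_i=\lambda\}$.
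\begin{itemize}
\item[(a)] A nonempty set $K\subseteq I$ is critical if and only if
$K\subseteq F$ and $(K,N_J(K))$ is isolated. The set $F$ is critical.
\item[(b)] For some critical set $L$, the submatrices $C[L,N_J(L)]$ and
$A[L,N_J(L)]$ are diagonally equivalent.
\end{itemize}
\end{proposition}

\begin{proof}
The accumulated factor of row $i$ is $u_i(k)=1/(p_i(1)\cdots p_i(k))$. By
Lemma~\ref{mult},
\begin{equation}\label{growth}
 u_i(k)/u_l(k)\to0\qquad\text{if }p_i>p_l.
\end{equation}
Column scalings do not change ratios within a column, so
\begin{equation}\label{ratio}
 c_{ij}(k)=\frac{u_i(k)\,a_{ij}}{u_l(k)\,a_{lj}}\;c_{lj}(k)
 \qquad\text{if }a_{lj}>0.
\end{equation}

(a) The nonzero entries of $C$ in the rows $K$ lie in the columns $N_J(K)$.
Hence
\[
 \lambda\,r(K)\le\sum_{i\in K}p_ir_i
 =\sum_{i\in K,\ j\in N_J(K)}c_{ij}\le c(N_J(K)).
\]
The first inequality is an equality exactly when $K\subseteq F$, and the second
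exactly when $(K,N_J(K))$ is isolated. So it suffices to show that $(F,N_J(F))$
is isolated. Given $j\in N_J(F)$, choose $l\in F$ with $a_{lj}>0$. Then
\eqref{growth} and \eqref{ratio} give $c_{ij}=0$ for all $i\in I\setminus F$,
as required.

(b) Pass to a subsequence along which $C(k)\to C$ and the limits
\[
 w_i=\lim_k\frac{u_i(k)}{\max_{l\in I}u_l(k)}\in[0,1]\qquad(i\in I)
\]
exist. Let $L=\{i\in I:w_i>0\}$. This set is nonempty since $\max_i w_i=1$, and
$L\subseteq F$ by \eqref{growth}. For each $j\in N_J(L)$ choose $l\in L$ with
$a_{lj}>0$, and put $z_j=c_{lj}/(w_la_{lj})$. In the limit, \eqref{ratio}
becomes
\[
 c_{ij}=w_i\,a_{ij}\,z_j\qquad(i\in I,\ j\in N_J(L)).
\]
Summing over $i\in I$ gives $c_j>0$, so $z_j>0$. For $i\in L$ the formula is
the asserted diagonal equivalence. For $i\in I\setminus L$ it says that
$c_{ij}=0$. Hence $(L,N_J(L))$ is isolated, and $L$ is critical by (a).
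\end{proof}

\section*{The algorithm}

Start with the single block $([m],[n])$ and apply the following rule, in any
order, for as long as possible.
\begin{quote}
If a block $(I,J)$ has a critical set $K\ne I$, replace it by $(K,N_J(K))$ and
$(I\setminus K,\,J\setminus N_J(K))$.
\end{quote}
Each application refines a partition of the rows, so the process stops. Call
the resulting blocks \emph{final}.

\begin{theorem}
The sequences $B(k)$ and $C(k)$ have limits $B$ and $C$, and the following hold
for every run of the rule.
\begin{itemize}
\item[(i)] The final blocks form the decomposition of both $B$ and $C$.
\item[(ii)] If $(I,J)$ is final and $\lambda=c(J)/r(I)$, then
$C[I,J]=\lambda B[I,J]$ is the unique matrix diagonally equivalent to $A[I,J]$
with row sums $\lambda r_i$ and column sums $c_j$. In particular $A$, $B$ and
$C$ have the same support within $I\times J$.
\item[(iii)] The ISP for $A[I,J]$ with the targets $\lambda r_i$ and $c_j$
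converges to $C[I,J]$. Replacing the entries of $A$ outside the final blocks by
zeros changes neither $B$ nor $C$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix a run, and let $C$ be any limit point of $C(k)$. Every block of the run is
isolated in $C$. Indeed, if $(I,J)$ is isolated and $K\ne I$ is critical, then
$(K,N_J(K))$ is isolated by Proposition~\ref{first}(a). So is its complement in
$(I,J)$, whose column set is nonempty because $C$ has no zero row.

In a final block $(I,J)$ the only critical set is $I$, so $F=L=I$ in
Proposition~\ref{first}. Also $N_J(I)=J$, because $C$ has no zero column. Thus
$C[I,J]$ is diagonally equivalent to $A[I,J]$, and $p_i$ is constant on $I$.
Summing the entries of the block shows that the constant is
$\lambda=c(J)/r(I)$. By Lemma~\ref{unique} these properties determine $C[I,J]$,
and $C$ vanishes outside the final blocks. So $C(k)$ has only one limit point
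and converges. Then $b_{ij}(k)=c_{ij}(k-1)/p_i(k)\to c_{ij}/p_i$, which
completes the proof of convergence and of (ii).

Let $(K,J')$ be an isolated block inside a final block $(I,J)$. Since $A$ and
$C$ have the same support there, $J'=N_J(K)$. As $K\subseteq I=F$,
Proposition~\ref{first}(a) shows that $K$ is critical. Hence $(K,J')=(I,J)$,
which proves (i).

Finally, consider $A[I,J]$ with the targets $tr_i$ and $c_j$, where $t>0$. On
this instance the rule stops at once. By (ii), applied to it, its two limits
are $tB[I,J]$ and $C[I,J]$. Taking $t=\lambda$ gives the first claim of (iii).
Taking $t=1$ gives the second, since the ISP acts separately on the blocks of a
block diagonal matrix.
\end{proof}

\paragraph{Aas's two steps.}
In \cite{Aas}, $\varphi(A,r,c)$ is a critical set of largest cardinality in
$([m],[n])$, and $\Psi(B)$ is the union of the blocks of $B$ with maximal
quotient. By Proposition~\ref{first}(a), $\varphi(A,r,c)$ is unique and equals
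$F$, and $(F,N_{[n]}(F))$ is isolated. By (ii), the block of $B$ containing row
$i$ has quotient $1/p_i$. Therefore $(F,N_{[n]}(F))=\Psi(B)$, which is
Proposition~1 of \cite{Aas}.

Step I repeatedly splits the remaining block along its largest critical set
$F$. It thus follows our rule, and produces blocks on which $p_i$ is constant.
Step II splits these blocks recursively along nonempty sets $K\ne I$ with
$r(K)/c(N_J(K))=r(I)/c(J)$. Since $I=F$ is critical in such a block, these are
exactly its proper critical sets. So the two steps together form a run of the
rule, and the theorem proves that Aas's algorithm is correct.

\paragraph{Implementation.}
As in \cite{Aas}, critical sets can be found by linear programming. The
following formulation is modelled on Charikar's program for dense subgraphs
\cite{Cha}. Minimize $\sum_{j\in J}c_j\eta_j$ over $\xi,\eta\ge0$ such that
$\sum_{i\in I}r_i\xi_i=1$ and $\eta_j\ge\xi_i$ whenever $a_{ij}>0$. With
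$K_t=\{i:\xi_i>t\}$ and $\lambda=\min_K c(N_J(K))/r(K)$,
\[
 \sum_j c_j\eta_j\ge\int_0^\infty c(N_J(K_t))\,dt
 \ge\lambda\int_0^\infty r(K_t)\,dt=\lambda .
\]
For critical $K$, the indicator vectors of $K$ and $N_J(K)$ divided by $r(K)$
attain equality. Conversely, equality forces the support of $\xi$ to be
critical. Solving again with the constraint $\xi_i=0$, for each $i$ in turn,
therefore finds a proper critical set if there is one. Fewer than $2m$ blocks
occur in a run, so for rational data the algorithm takes polynomial time. We do
not address the subquadratic running time mentioned without proof in the
introduction of \cite{Aas}; see \cite{HHS} for an approach by parametric flows.

\section*{Future work}

Our argument uses compactness and gives no rate of convergence. Rates are known
by other methods, including when $B\ne C$ \cite{HHS,Wang}. It would be
interesting to recover them from the identity in Lemma~\ref{mult} and a
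quantitative form of Proposition~\ref{first}. One may also ask whether the
argument adapts to the damped procedure proposed at the end of \cite{Aas}.
Relation \eqref{ratio} holds for any sequence of scalings, but the averaging
relations in Lemma~\ref{mult} use that each adjustment is exact.

\end{document}
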